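# On the Overshoot of Stable Signed Laplacians with Connections to Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consensus process on an undirected signed graph can leave the range of its initial values before it converges. We determine how far it can go when the signed Laplacian $L$ is positive semidefinite with corank one. Let $\gamma_1,\dots,\gamma_m\in(0,1)$ be the eigenvalues that compare the port conductance matrix of the negative edges with that of the positive edges. We prove that
$$\sup_{t\ge0}\|e^{-tL}\|_\infty\le\prod_{k=1}^m\frac{1+\gamma_k}{1-\gamma_k},$$
whatever the size of the graph. The right side is the ratio of the unsigned to the signed spanning tree sum, and it is the best constant for every list $\gamma_1,\dots,\gamma_m$. We also show that among $n$-node graphs with all $\gamma_k$ at most a fixed $\gamma\in(0,1)$, the largest overshoot has order exactly $n^{1/p(\gamma)}$, with an explicit $p(\gamma)>2$.

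## I. Introduction

Negative edge weights describe repelling agents in opinion dynamics [2] and capacitive or heavily stressed lines in power networks [3]. In both settings one meets the equation $\dot x=-Lx$, where $L$ is a signed Laplacian. All its solutions reach consensus exactly when $L$ is positive semidefinite with corank one. We call such a Laplacian *stable*.

Stability is well understood. Zelazo and Bürger [4] characterized it by an effective resistance when there is one negative edge. Chen et al. [1] treated the general case by placing ports across the negative edges and comparing two conductance matrices. They also proved that $L$ is stable if and only if $e^{-tL}$ is entrywise positive for all large $t$, and they exhibited a nonnegative initial state whose trajectory becomes negative for a while. Eventual positivity for directed and switching networks is studied in [5], [6].

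These results do not give the depth of the excursion, which is measured by $\|e^{-tL}\|_\infty$. A symmetric matrix generates a contraction in this norm only if it is diagonally dominant [7, Theorem 2.1], so one negative edge already causes overshoot. The same obstruction occurs in finite element methods [8]. Contractivity in the Euclidean norm gives the bound $\sqrt n$. The recent $\ell^p$ estimates of Bartmann and Keller [9, Theorems 3.1 and 3.4] for magnetic Schrödinger operators also apply. They do not depend on $n$, but for a Laplacian with a negative edge and $p\neq2$ they grow exponentially in $t$. To our knowledge, no bound uniform in both $n$ and $t$ has been given for general stable signed Laplacians.

We ask whether the port matrices that decide stability also control the whole transient. This is not evident. The port matrices are static quantities, while the nodes hidden behind the ports can store signals and release them later. Our contributions are as follows.

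(a) We dominate $|e^{-tL}|$, for stable $L$, by a constant times a randomly delayed consensus process on the unsigned graph. The constant is a ratio of two port determinants, and it bounds the overshoot.

(b) We show that this constant is optimal for every prescribed list of port eigenvalues, even when the positive edges form a path.

(c) When only an upper bound $\gamma<1$ on these eigenvalues is prescribed, we find the largest overshoot on $n$ nodes up to a factor depending on $\gamma$.

The proof of (a) combines two known tools. One is the expansion of a resolvent over self-avoiding paths [10, Chapter 4], familiar from loop-erased random walk [11]. The other is Brown's reading of a ratio of characteristic polynomials as the Laplace transform of a random time [12]; see also [13]. The upper bound in (c) is an application of the $L^p$ method and the scalar inequalities of Liskevich and Semenov [14]. The new part of (c) is the matching lower bound.

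Section II states the problem, and Section III collects facts on ports and spanning trees. Section IV proves (a) and (b), Section V proves (c), and Section VI concludes.

*Notation:* The vectors $d_i$ form the standard basis, $d_{ij}=d_i-d_j$, and $\mathbf 1$ is the all-ones vector. For symmetric matrices, $A\le B$ means that $B-A$ is positive semidefinite. The entrywise order is written $A\unlhd B$, and $|A|$ is the entrywise absolute value. We write $A^\dagger$ for the pseudoinverse, $A_U$ for the principal submatrix on $U$, and $\|A\|_\infty$ for the largest absolute row sum. Convolution on $[0,\infty)$ is denoted by $*$. Empty products and empty determinants equal one.

## II. Problem Setup and Applications

### A. Signed Laplacians and overshoot

Let $\mathbb G$ be an undirected graph on $\mathcal V=\{1,\dots,n\}$, $n\ge2$, with real edge weights $a_{ij}$. Its signed Laplacian is
$$L=\sum_{(i,j)}a_{ij}d_{ij}d_{ij}^\top=L_++L_-,$$
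where $L_+\ge0$ and $L_-\le0$ come from the spanning subgraphs $\mathbb G_+$ and $\mathbb G_-$ of positive and negative edges. The *unsigned graph* $\tilde{\mathbb G}$ has weights $|a_{ij}|$ and Laplacian $\tilde L=L_+-L_-$.

The *overshoot* of a stable $L$ is
$$\Omega(L)=\sup_{t\ge0}\|e^{-tL}\|_\infty .$$
We consider two questions.

1. What is the best bound on $\Omega(L)$ in terms of the eigenvalues in the multiport stability test?
2. How fast can $\Omega(L)$ grow with $n$ when that test holds with a fixed margin?

### B. Consensus and power networks

The rows of $e^{-tL}$ sum to one. Hence the infimum of $x_i(t)$ over all $i$, all $t\ge0$ and all $x(0)\in[0,1]^n$ is exactly $-(\Omega(L)-1)/2$. Thus $\Omega(L)$ measures how far an eventually positive system is from being positive.

We also allow the dynamics $M\dot x=-Lx$ with $M$ positive and diagonal. This is the linearization of the lossless power network in [1, Section II.B] when no bus has inertia. There $x$ holds the angle deviations, and $M$ holds the inverse droop gains and load coefficients. The bound of Section IV is the same for every $M$.

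## III. Preliminaries: Ports and Spanning Trees

Assume that $\mathbb G_+$ is connected. Choose a spanning forest of $\mathbb G_-$. Let $m$ be its number of edges and $D\in\mathbb R^{n\times m}$ its incidence matrix. Following [1], regard these edges as ports and define the conductance matrices
$$Y^+=(D^\top L_+^\dagger D)^{-1}>0,\qquad Y^-=(D^\top L_-^\dagger D)^{-1}<0 .$$
By [1, Theorem 3], a signed Laplacian is stable if and only if $\mathbb G_+$ is connected and $Y^+>-Y^-$.

We call the eigenvalues $\gamma_1,\dots,\gamma_m>0$ of $-(Y^+)^{-1}Y^-$ the *loads*. Stability means that every load is less than one. A single negative edge $(i,j)$ has load $|a_{ij}|\,r^+_{\rm eff}(i,j)$, where $r^+_{\rm eff}$ is the effective resistance in $\mathbb G_+$.

Let $\tau(\mathbb G)$ be the sum, over all spanning trees, of the product of their edge weights. The matrix-tree theorem is a polynomial identity, so it holds for signed weights: each principal minor of $L$ of order $n-1$ equals $\tau(\mathbb G)$. Therefore, for diagonal $M$,
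$$\det(sM+L)=s\,\tau(\mathbb G)\operatorname{tr}M+O(s^2)\qquad(s\to0).\tag{1}$$

**Lemma 1.** *Let $\mathbb G_+$ be connected and $\gamma>0$. All loads are at most $\gamma$ if and only if $-L_-\le\gamma L_+$. If $L$ is stable, then*
$$K:=\prod_{k=1}^m\frac{1+\gamma_k}{1-\gamma_k}=\frac{\det(Y^+-Y^-)}{\det(Y^++Y^-)}=\frac{\tau(\tilde{\mathbb G})}{\tau(\mathbb G)}.\tag{2}$$

*Proof.* The matrix $D$ has full column rank and the same range as $L_-$. Hence $L_-=DXD^\top$ with $X$ invertible. Then $D^\top L_-^\dagger D=X^{-1}$, so $X=Y^-$. It follows that the nonzero eigenvalues of $-L_+^\dagger L_-$ are the loads. Since $L_+$ is positive definite on $\mathbf 1^\perp$, this proves the first claim.

It also shows that the determinants of $\tilde L$ and $L$ on $\mathbf 1^\perp$ are those of $L_+$ multiplied by $\prod(1+\gamma_k)$ and $\prod(1-\gamma_k)$, respectively. By (1) with $M=I$, these determinants are $n\tau(\tilde{\mathbb G})$ and $n\tau(\mathbb G)$. The remaining equality in (2) follows from the definition of the loads. ∎

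## IV. Overshoot and Conductance Matrices

### A. A bound independent of the network size

**Theorem 1.** *Let $L$ be stable and let $M$ be a positive diagonal matrix. There is a random variable $T\ge0$ such that, for all $t\ge0$,*
$$\big|e^{-tM^{-1}L}\big|\ \unlhd\ K\;\mathbb E\big[e^{-(t-T)M^{-1}\tilde L}\,1_{\{T\le t\}}\big].\tag{3}$$
*Consequently $\|e^{-tM^{-1}L}\|_\infty\le K$ for all $t\ge0$, and in particular $\Omega(L)\le K$.*

Expanding $e^{-tL}$ over all walks and taking absolute values loses a factor exponential in $t$, because a walk can cross a negative edge many times. We instead sum over the loops of a walk first. By symmetry their total contribution is nonnegative, so only the sign of a self-avoiding path remains.

The proof needs three lemmas. For a real symmetric matrix $A$ and $U\subseteq\mathcal V$, put $\chi^A_U(s)=\det(sI+A_U)$. A *path* from $i$ to $j$ is a sequence $P=(v_0,\dots,v_\ell)$ of distinct nodes with $v_0=i$, $v_\ell=j$ and $\ell\ge0$. Its weight is
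$$w_A(P)=\prod_{k=1}^{\ell}(-A_{v_{k-1}v_k}).$$
All functions of $t$ in these lemmas are exponential polynomials, so they are determined by their Laplace transforms for large $s$.

**Lemma 2.** *Let $A$ be real symmetric. For every path $P$, the ratio $\chi^A_{\mathcal V\setminus P}/\chi^A_{\mathcal V}$ is the Laplace transform of a function $f^A_P\ge0$. Moreover,*
$$[e^{-tA}]_{ij}=\sum_{P:\,i\to j}w_A(P)f^A_P(t).\tag{4}$$

*Proof.* Let $R_U=(sI+A_U)^{-1}$. For distinct $i,j\in U$, Cramer's rule and block inversion give
$$[R_U]_{ii}=\frac{\chi^A_{U\setminus\{i\}}}{\chi^A_U},\qquad [R_U]_{ij}=[R_U]_{ii}\sum_{k\in U\setminus\{i\}}(-A_{ik})[R_{U\setminus\{i\}}]_{kj}.$$
Iterating, with $U_k=\mathcal V\setminus\{v_0,\dots,v_{k-1}\}$, we get
$$[R_{\mathcal V}]_{ij}=\sum_{P:\,i\to j}w_A(P)\prod_{k=0}^{\ell}[R_{U_k}]_{v_kv_k}.$$
The product telescopes to $\chi^A_{\mathcal V\setminus P}/\chi^A_{\mathcal V}$. Its $k$th factor is the Laplace transform of $[e^{-tA_{U_k}}]_{v_kv_k}$. This function is positive, being a diagonal entry of a positive definite matrix. Take $f^A_P$ to be the convolution of these $\ell+1$ functions. ∎

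**Lemma 3.** *Let $A\le B$ be real symmetric. For every $U\subseteq\mathcal V$, the function $\chi^B_U/\chi^A_U-1$ is the Laplace transform of a function $g_U\ge0$. If $A\ge0$, this representation holds for all $s>0$.*

*Proof.* Let $\lambda_k$ and $\mu_k$ be the eigenvalues of $A_U$ and $B_U$ in increasing order. Since $A_U\le B_U$, we have $\lambda_k\le\mu_k$. Now
$$\frac{\chi^B_U(s)}{\chi^A_U(s)}=\prod_k\Big(1+\frac{\mu_k-\lambda_k}{s+\lambda_k}\Big).$$
Expanding the product expresses $g_U$ as a sum of convolutions of the nonnegative functions $(\mu_k-\lambda_k)e^{-\lambda_kt}$. If all $\lambda_k\ge0$, their transforms converge for every $s>0$. ∎

**Lemma 4.** *Let $A\le B$ be real symmetric, with $|A_{ij}|\le-B_{ij}$ for all $i\ne j$. Then*
$$|e^{-tA}|\ \unlhd\ e^{-tB}+\int_0^tg_{\mathcal V}(r)\,e^{-(t-r)B}\,dr .\tag{5}$$

*Proof.* For every path $P$,
$$\frac{\chi^A_{\mathcal V\setminus P}}{\chi^A_{\mathcal V}}\cdot\frac{\chi^B_{\mathcal V\setminus P}}{\chi^A_{\mathcal V\setminus P}}=\frac{\chi^B_{\mathcal V\setminus P}}{\chi^B_{\mathcal V}}\cdot\frac{\chi^B_{\mathcal V}}{\chi^A_{\mathcal V}} .$$
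By Lemmas 2 and 3, this identity reads
$$f^A_P+g_{\mathcal V\setminus P}*f^A_P=f^B_P+g_{\mathcal V}*f^B_P ,$$
and every term is nonnegative. Hence
$$0\le f^A_P\le f^B_P+g_{\mathcal V}*f^B_P .$$
We also have $|w_A(P)|\le w_B(P)$. Multiply these two inequalities, sum over the paths from $i$ to $j$, and apply (4) to both $A$ and $B$. ∎

*Proof of Theorem 1.* Put $A=M^{-1/2}LM^{-1/2}$ and $B=M^{-1/2}\tilde LM^{-1/2}$. Since $\tilde L-L=-2L_-\ge0$, we have $0\le A\le B$. Also $|A_{ij}|=-B_{ij}$ for $i\ne j$, so Lemma 4 applies. By monotone convergence, (1) and (2),
$$1+\int_0^\infty g_{\mathcal V}(r)\,dr=\lim_{s\downarrow0}\frac{\det(sM+\tilde L)}{\det(sM+L)}=\frac{\tau(\tilde{\mathbb G})}{\tau(\mathbb G)}=K .$$
Let $T$ have an atom of mass $1/K$ at zero and density $g_{\mathcal V}/K$ on $(0,\infty)$. Multiplying (5) by $M^{-1/2}$ on the left and $M^{1/2}$ on the right gives (3). The norm bound follows because the rows of $e^{-rM^{-1}\tilde L}$ sum to one. ∎

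With one negative edge, the theorem takes a simple electrical form.

**Corollary 1.** *Let $L$ be stable with a single negative edge $(i,j)$. Let $r_{\rm eff}(i,j)$ be the effective resistance in the signed graph. If $x(0)\in[0,1]^n$, then every state satisfies $x_k(t)\ge-|a_{ij}|\,r_{\rm eff}(i,j)$ for all $t\ge0$.*

*Proof.* The parallel law $1/r_{\rm eff}=1/r^+_{\rm eff}-|a_{ij}|$ gives $|a_{ij}|r_{\rm eff}=\gamma_1/(1-\gamma_1)=(K-1)/2$. ∎

**Example 1.** The network in [1, Example 2] has two negative edges and
$$(Y^+)^{-1}=\begin{bmatrix}0.1488&-0.1046\\-0.1046&0.1371\end{bmatrix}.$$
If both negative weights equal $-1$, then $K\approx1.79$. States starting in $[0,1]$ therefore stay in $[-0.4,1.4]$. The same holds for a network of any size with these port matrices.

**Remark 1.** Draw a spanning tree with probability proportional to its absolute weight. By (2), $1/K$ is the expected sign of the tree. For a stable Laplacian, a large overshoot thus requires the trees with an even and with an odd number of negative edges to have nearly equal total weight.

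### B. Optimality of the bound

The next result shows that no smaller function of the loads can replace $K$.

**Theorem 2.** *Let $m\ge1$, $\gamma_1,\dots,\gamma_m\in(0,1)$ and $\varepsilon>0$. There is a signed graph with exactly $m$ negative edges such that $\mathbb G_+$ is a path, the loads are $\gamma_1,\dots,\gamma_m$, and*
$$\Omega(L)>\prod_{k=1}^m\frac{1+\gamma_k}{1-\gamma_k}-\varepsilon .$$

The graph imitates a cascade of $m$ filters. Roughly, the $k$th filter sends a signal $y(t)$ to $\big(y(t-\Delta_k)-\gamma_ky(t)\big)/(1-\gamma_k)$. If the subset sums of the delays $\Delta_k$ are distinct, the peak gains of the filters multiply. We build a directed cascade, make it undirected using unequal time constants, and then remove the time constants.

*Proof. Step 1: a directed cascade.* For an integer $q\ge m$, put
$$n_0=2^{m+2}q,\qquad t=2^{m+1}q,\qquad\Delta_k=2^{k-1}q,$$
and define $j_1=n_0$ and $j_{k+1}=j_k-1-\Delta_k$ for $1\le k\le m$. Define an $n_0\times n_0$ matrix $W$ as follows. For $1\le k\le m$, set
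$$W_{j_k,\,j_k-1}=\frac1{1-\gamma_k},\qquad W_{j_k,\,j_{k+1}}=\frac{-\gamma_k}{1-\gamma_k}.$$
In every other row $i\ge2$, set $W_{i,i-1}=1$. Set $W_{11}=1$, and let all remaining entries be zero. Each row of $W$ sums to one.

The last row of $W^\nu$ is a sum over walks of $\nu$ steps starting at $n_0$. A walk meets each of $j_1,\dots,j_m$ at most once, so this row has absolute sum at most $K$.

Suppose that $|\nu-t|<q/2$. Then $\nu\ge2^mq\ge n_0-j_{m+1}$, so every walk has reached $j_{m+1}$. Also $n_0-\nu-\sum_k\Delta_k>1$, so no walk has reached node 1. The walk that takes the shortcuts indexed by $S\subseteq\{1,\dots,m\}$ ends at $n_0-\nu-\sum_{k\in S}\Delta_k$. Its weight is
$$\prod_{k\in S}(-\gamma_k)\Big/\prod_{k=1}^m(1-\gamma_k),$$
and the absolute values of these weights sum to $K$.

The numbers $\sum_{k\in S}\Delta_k$ are distinct multiples of $q$, and two admissible values of $\nu$ differ by less than $q$. Hence different pairs $(\nu,S)$ give different endpoints, and their contributions cannot cancel.

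Now use
$$e^{-t(I-W)}=\sum_{\nu\ge0}e^{-t}\frac{t^\nu}{\nu!}W^\nu .$$
By Chebyshev's inequality, the terms with $|\nu-t|\ge q/2$ have total Poisson weight $\delta\le4t/q^2=2^{m+3}/q$. Therefore
$$\|e^{-t(I-W)}\|_\infty\ge K(1-\delta)-K\delta .$$
Fix $q$, and with it $t$, so that the right side exceeds $K-\varepsilon$.

*Step 2: an undirected graph with time constants.* For an integer $b\ge2$, let $M$ be diagonal with entries $M_i=b^{\,n_0-i}$. Give the path edge $(i-1,i)$ the weight $M_iW_{i,i-1}$. Let $r_k$ be the resistance of the path between $j_{k+1}$ and $j_k$, and join these two nodes by an edge of weight $-\gamma_k/r_k$. Call the resulting Laplacian $L^{(b)}$.

As $b\to\infty$, we have $M_{j_k}r_k\to1-\gamma_k$. So the entries of $M^{-1}L^{(b)}$ below the diagonal tend to those of $I-W$, while the entries above the diagonal tend to zero. Both matrices have zero row sums, and hence $M^{-1}L^{(b)}\to I-W$. Fix $b$ and a vector $z_0$ with $\|z_0\|_\infty=1$ such that
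$$\big\|e^{-tM^{-1}L^{(b)}}z_0\big\|_\infty>K-\varepsilon.\tag{6}$$

*Step 3: removing the time constants.* Replace node $i$ by a block, namely a path of $M_i$ nodes whose edges have weight $\omega$. Join consecutive blocks end to end with the old path weights, so that $\mathbb G_+$ is again a path. Join the first nodes of blocks $j_k$ and $j_{k+1}$ by an edge of weight $-\gamma_k/r_k(\omega)$, where $r_k(\omega)$ is their resistance along the new path. Note that $r_k(\omega)\to r_k$ as $\omega\to\infty$.

The negative edges span edge-disjoint segments of the path. Hence $Y^+=\operatorname{diag}(1/r_k(\omega))$ and $Y^-=\operatorname{diag}(-\gamma_k/r_k(\omega))$. The loads are exactly $\gamma_1,\dots,\gamma_m$, and the Laplacian $L$ of this graph is stable.

Write $L=\omega L_1+L_2$, where $\omega L_1$ collects the edges inside the blocks. The matrix $L_2$ stays bounded as $\omega\to\infty$. Let $E$ be the matrix whose columns are the indicator vectors of the blocks. Then
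$$E^\top E=M,\qquad\ker L_1=\operatorname{range}E,\qquad E^\top L_2E\to L^{(b)} .$$
Solve $\dot x=-Lx$ with $x(0)=Ez_0$, and let $z=M^{-1}E^\top x$ be the vector of block averages. The quantities $\|x\|_2$ and $x^\top Lx$ do not increase in time, and their initial values are bounded in $\omega$. Thus $x^\top L_1x=O(1/\omega)$, and so $x-Ez\to0$, uniformly in time.

Since $\dot z=-M^{-1}E^\top L_2x$, Gronwall's inequality gives $z(t)\to e^{-tM^{-1}L^{(b)}}z_0$. Finally, $\|x(0)\|_\infty=1$ and $\|x(t)\|_\infty\ge\|z(t)\|_\infty$. The claim follows from (6) for large $\omega$. ∎

## V. Overshoot and Network Size

By Theorem 2, the overshoot can be exponential in the number of negative edges even with a fixed stability margin. The graphs in that theorem are very large. We now determine what is possible with $n$ nodes.

For $p\ge2$, define
$$\kappa(p)=\max_{0\le s\le1}\frac{(1+s)(1+s^{p-1})}{(1+s^{p/2})^2},\qquad\Gamma(p)=\frac{4(p-1)}{p^2\,\kappa(p)}.\tag{7}$$
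The constant $\kappa(p)$ comes from [14]. The substitution $s=e^{-2y/p}$ turns the ratio being maximized into
$$\frac{\cosh y+\cosh((1-2/p)y)}{\cosh y+1}.$$
Hence the continuous function $\kappa$ is nondecreasing, with $\kappa(2)=1$ and limit $2$ at infinity. So $\Gamma$ decreases strictly from $1$ to $0$. For $\gamma\in(0,1)$, let $p(\gamma)>2$ be the unique solution of $\Gamma(p)=\gamma$.

**Theorem 3.** *Fix $\gamma\in(0,1)$ and let $p=p(\gamma)$. Consider signed graphs on $n$ nodes with $\mathbb G_+$ connected and all loads at most $\gamma$.*

*(a) Every such graph satisfies $\Omega(L)\le n^{1/p}$.*

*(b) There is $c(\gamma)>0$ such that, for every $n\ge2$, some such graph satisfies $\Omega(L)\ge c(\gamma)\,n^{1/p}$. Its positive subgraph can be taken to be a tree.*

### A. The upper bound

*Proof of Theorem 3(a).* Let $\varphi(\xi)=\operatorname{sgn}(\xi)|\xi|^{p-1}$ and $\psi(\xi)=\operatorname{sgn}(\xi)|\xi|^{p/2}$. We use the following inequalities from [14]: for all real $\xi,\eta$,
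$$\frac{4(p-1)}{p^2}\big(\psi(\xi)-\psi(\eta)\big)^2\le(\xi-\eta)\big(\varphi(\xi)-\varphi(\eta)\big)\le\kappa(p)\big(\psi(\xi)-\psi(\eta)\big)^2 .$$
The left one is the Cauchy–Schwarz inequality for $\int_\eta^\xi\psi'$, since $(\psi')^2=\frac{p^2}{4(p-1)}\varphi'$. For $\xi\eta<0$, the right one is the definition of $\kappa(p)$. For $\xi\eta\ge0$, it holds with constant one, because $|\xi||\eta|^{p-1}+|\xi|^{p-1}|\eta|\ge2|\xi\eta|^{p/2}$.

Apply the left inequality on the positive edges and the right one on the negative edges. With $\varphi$ and $\psi$ acting entrywise, $\Gamma(p)=\gamma$ and Lemma 1 give
$$\varphi(x)^\top Lx\ge\kappa(p)\,\psi(x)^\top(\gamma L_++L_-)\psi(x)\ge0 .$$
Along a trajectory, $\frac{d}{dt}\|x\|_p^p=-p\,\varphi(x)^\top Lx\le0$. Hence
$$\|x(t)\|_\infty\le\|x(t)\|_p\le\|x(0)\|_p\le n^{1/p}\|x(0)\|_\infty .\qquad∎$$

### B. The lower bound

We construct a graph on which a power function is almost harmonic. Its small values are held in place by many leaves, and its large values then build up elsewhere in the graph.

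*Proof of Theorem 3(b).* All implied constants depend only on $\gamma$. The maximum in (7) is attained at some $s\in(0,1)$. Put
$$\alpha=2/p\in(0,1),\qquad\sigma=s^{-p/2}>1,\qquad\Lambda=(1+1/\sigma)^2/\gamma .$$
The equation $\Gamma(p)=\gamma$ becomes
$$\Lambda\,\alpha(2-\alpha)=(1+\sigma^{-\alpha})(1+\sigma^{\alpha-2}).\tag{8}$$

*Step 1: the graph.* Write $k^*=\lceil\sigma k\rceil$. This is strictly increasing in $k$, and $k^*>k$. Take a large integer $J$ and let $N=J^*$. The *core* has the nodes $1,2,\dots,N,-N,\dots,-2,-1$, joined in this order by a path. Its weights are as follows.

- For $1\le l<N$, the edges $(l,l+1)$ and $(-l,-l-1)$ have weight $c_l=\Lambda l^2(l+1)$.
- The middle edge $(N,-N)$ has weight $\Lambda N^2$.
- For $1\le k\le J$, there are additional edges $(k,-k^*)$ and $(-k,k^*)$ of weight $-k$.

To each of the nodes $\pm k$ we attach $n_k$ leaves by edges of weight one. Here $n_k=0$ for $k\le J$, $n_k=N$ for $J<k<N$, and $n_N=N^2$. The graph has at most $6N^2$ nodes, and $\mathbb G_+$ is a tree. Let $L_0$ be the signed Laplacian of the core.

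*Step 2: the loads.* Assign the length $\ell_e=1/(l(l+1))$ to the edges $(l,l+1)$ and $(-l,-l-1)$, and the length $2/N$ to the middle edge. The path from $k$ to $-k^*$ has length $1/k+1/k^*\le(1+1/\sigma)/k$. By Cauchy–Schwarz,
$$k(x_k-x_{-k^*})^2\le(1+1/\sigma)\sum_{e=(i,j)}\frac{(x_i-x_j)^2}{\ell_e},$$
where the sum runs over that path. The same holds for the edge $(-k,k^*)$.

Sum these inequalities over all negative edges. Each of the edges $(l,l+1)$ and $(-l,-l-1)$ is used at most $(1+1/\sigma)l$ times, so its total coefficient is at most $\gamma c_l$. The middle edge is used $2J$ times, so its coefficient is $(1+1/\sigma)JN\le\gamma\Lambda N^2$. Thus $-L_-\le\gamma L_+$, both for the core and for the whole graph. By Lemma 1, all loads are at most $\gamma$.

*Step 3: an almost harmonic vector.* On the core, put $v_{\pm k}=\pm k^{-\alpha}$ and $\phi_k=k(v_k+v_{k^*})$ for $k\le J$. Then
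$$c_l(v_l-v_{l+1})=\Lambda\alpha\,l^{2-\alpha}+O(l^{1-\alpha}),\qquad\phi_k=(1+\sigma^{-\alpha})k^{1-\alpha}+O(k^{-\alpha}).\tag{9}$$
For $1\le l\le J$, summing over the edges that leave $\{1,\dots,l\}$ gives
$$\sum_{k=1}^l(L_0v)_k=c_l(v_l-v_{l+1})-\sum_{k\le l}\phi_k-\sum_{k\le l/\sigma}\phi_k=O(l^{1-\alpha}).\tag{10}$$
Indeed, by (9) the coefficient of $l^{2-\alpha}$ is
$$\Lambda\alpha-\frac{(1+\sigma^{-\alpha})(1+\sigma^{\alpha-2})}{2-\alpha},$$
which vanishes by (8). Each node $k>J$ meets at most one negative edge, so (9) also gives
$$(L_0v)_k=O(N^{1-\alpha})\quad(J<k<N),\qquad(L_0v)_N=O(N^{2-\alpha}).\tag{11}$$

*Step 4: a small input.* Let $H$ be the diagonal matrix on the core with entries $H_k=1+n_{|k|}/2$. Define
$$f_k=0\quad(|k|\le J),\qquad f_k=v_k+(L_0v)_k/H_k\quad(|k|>J),$$
and give each leaf the value of $f$ at its neighbor. By (11) and $N\le(\sigma+1)J$, we have $\|f\|_\infty=O(N^{-\alpha})$. Let
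$$u=(I+L)^{-1}f=\int_0^\infty e^{-t}e^{-tL}f\,dt .$$
Then
$$\|u\|_\infty\le\Omega(L)\,\|f\|_\infty.\tag{12}$$

A leaf attached to node $k$ has $u$-value $(u_k+f_k)/2$. Eliminating the leaves gives $(L_0+H)u=Hf$ on the core. Hence $w=v-u$ satisfies $(L_0+H)w=h$, where $h_k=(L_0v)_k+v_k$ for $|k|\le J$ and $h_k=0$ otherwise. By symmetry, $w$ and $h$ are odd under $k\mapsto-k$. By (10), the partial sums $F_l=\sum_{k=1}^lh_k$ are $O(l^{1-\alpha})$ for all $1\le l\le N$.

*Step 5: a large output.* Set
$$\mathcal E=\sum_{l=1}^{N-1}c_l(w_l-w_{l+1})^2+H_Nw_N^2 .$$
Step 2, summation by parts and Cauchy–Schwarz give
$$\begin{aligned}(1-\gamma)\mathcal E&\le\tfrac12w^\top(L_0+H)w=\sum_{l=1}^{N-1}F_l(w_l-w_{l+1})+F_Nw_N\\&\le\Big(\sum_{l=1}^{N-1}\frac{F_l^2}{c_l}+\frac{F_N^2}{H_N}\Big)^{1/2}\mathcal E^{1/2}.\end{aligned}$$
Here $F_l^2/c_l=O(l^{-1-2\alpha})$ and $F_N^2/H_N=O(N^{-2\alpha})$. Therefore $\mathcal E=O(1)$. Applying Cauchy–Schwarz again, we obtain for $1\le k\le N$
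$$|w_k|\le\Big(\sum_{l=k}^{N-1}\frac1{c_l}+\frac1{H_N}\Big)^{1/2}\mathcal E^{1/2}\le\frac Ck,$$
with $C=C(\gamma)$.

Since $\alpha<1$, we can fix $k_0=k_0(\gamma)$ with $C/k_0\le k_0^{-\alpha}/2$. For $N\ge k_0$ we then have $u_{k_0}\ge k_0^{-\alpha}/2$. By (12), $\Omega(L)\ge c_1'N^{\alpha}$ for some $c_1'>0$ depending only on $\gamma$.

Given a large $n$, choose the largest $J$ with $6N^2\le n$. Then $N$ is of order $\sqrt n$, so $N^\alpha$ is of order $n^{1/p}$. Add further leaves of weight $\eta>0$ until there are exactly $n$ nodes. This preserves $-L_-\le\gamma L_+$. For fixed $t$, the matrix $e^{-tL}$ is continuous at $\eta=0$, so a small enough $\eta$ retains at least half of the overshoot. The finitely many remaining values of $n$ are covered by any positively weighted tree, after decreasing $c(\gamma)$. ∎

**Example 2.** For $p=4$, put $\zeta=\cosh(y/2)$. Then $\kappa(4)=\max_{\zeta\ge1}\big(1+\frac{\zeta-1}{2\zeta^2}\big)=\frac98$, and $\Gamma(4)=\frac23$. So if all loads are at most $2/3$, the worst overshoot on $n$ nodes has order exactly $n^{1/4}$.

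**Remark 2.** The exponent $1/p(\gamma)$ is asymptotic to $\gamma/2$ as $\gamma\to0$, and it tends to $1/2$ as $\gamma\to1$. Thus arbitrarily small fixed loads allow polynomial overshoot, and the exponent of the trivial bound $\sqrt n$ is approached only at the boundary of stability.

## VI. Conclusion

For a stable undirected signed Laplacian, the port conductance matrices bound the entire transient. The best bound in terms of the loads is $\det(Y^+-Y^-)/\det(Y^++Y^-)$, and it holds for all network sizes and all time constants. If only an upper bound $\gamma<1$ on the loads is fixed, the worst overshoot on $n$ nodes has order $n^{1/p(\gamma)}$.

Two questions remain open. One is the worst overshoot when the number of nodes and the number of ports are restricted together. The other is the directed case, where the diagonal entries used in Lemma 2 need not be positive and the eigenvalue comparison of Lemma 3 is not available.
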